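# Rejection control with rollback: the simulation cost of filtering when the filter forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulations of the state transition are needed to filter $T$ measurements generated by a state space model. We make three assumptions, each uniform over the initial state: the log-likelihood concentrates around an entropy rate, the exact filter forgets exponentially fast, and the Rényi information of order $1+\rho$ between a state and the upcoming measurements is bounded, for some $0<\rho\le1$. The state process need not be ergodic, weights may vanish, and a lost filter need not be able to recover. We give a particle filter with rejection control that sets its threshold at the entropy rate and may restart from earlier checkpoints. With high probability it uses $T^{1/\rho}$ propagations up to logarithmic factors. Its mean filtering error tends to zero as $T\to\infty$, uniformly over all $T$ time steps, and its marginal likelihood estimator is unbiased. The exponent is optimal in the worst case. The worst-case cost rises to at least order $T^{1+1/\rho}$ for filters that only move forward in time, whatever their thresholds. It does the same for all black-box filters if the entropy assumption is dropped.

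**Keywords:** particle filters, rejection control, backtracking, filter stability, unbiased estimation

## 1. INTRODUCTION

Rejection control [1, 2] discards particles whose weights fall below a threshold and simulates replacements. Kudlicka et al. [3] combined it with resampling and showed that one additional particle, together with a count of the propagations, gives an unbiased estimator of the marginal likelihood. They attributed the good performance of their filter to its ability to spend propagations at the difficult time steps, and left the choice of thresholds open. The sequential particle filter [4] and the Frankenfilter [5] also adapt their effort to the current measurement. However, a measurement may reveal that a state was needed several steps earlier, and extra effort at the current step may then be useless.

For this reason, forgetting of the exact filter does not by itself make a particle filter reliable over long records. Existing time-uniform guarantees use further properties, such as mixing of the dynamics [4, 6], ergodicity and tightness of the particles [7], Lyapunov conditions [8, 9], or confinement by the weights [10]. With unstable dynamics, a filter with a fixed number of particles can diverge although its asymptotic variance is bounded [8]. For the related task of sampling whole paths, Golowich et al. [11] obtain guarantees from bounded divergences, using polynomially many particles. They ask whether looking ahead can reduce the work. The backtracking sampler of [12] takes at least quadratic time.

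Our contribution is to determine, up to logarithmic factors, the worst-case simulation cost of filtering under the three assumptions of Section 2.3. For $\rho=1$ the cost is nearly linear in $T$, whereas forward-only filters can need order $T^2$. The threshold that achieves this is the entropy rate of the measurements, estimated by one short run. The key observation is that a run attaining this rate must have an ancestral path that resembles a genuine sample from the model. Most states on that path are then safe points to restart from.

Backtracking against a linearly decreasing threshold is the idea behind Fano's sequential decoder [13], whose computation has a Pareto tail [14]. Block sampling and look-ahead methods [15, 16] also re-simulate recent states. We borrow from these, and we use the counting argument of [3] for unbiasedness.

## 2. BACKGROUND

### 2.1 State space model

States and measurements take values in standard Borel spaces, and
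$$X_0=x_0,\qquad X_t\sim f(\cdot\mid X_{t-1}),\qquad Y_t\sim g(\cdot\mid X_t).$$
Here $f$ is a Markov kernel and $g$ is a density with respect to a fixed $\sigma$-finite measure. For the model started from $x$, we write $\mathbb P_x$ for its law, $p_x(y_{1:n})$ for the marginal likelihood, and $\pi^x_n=\pi_n^x(y_{1:n})$ for the filtering distribution. The same notation is used with an initial distribution $\nu$ in place of $x$. Our targets are $\pi_s=\pi_s^{x_0}$ and $Z=p_{x_0}(y_{1:T})$. The norm $\|\cdot\|$ is total variation, taken as a supremum over sets.

### 2.2 Particle filters

A *propagation* is one draw from $f(\cdot\mid x)$. The bootstrap particle filter (BPF) holds a *population* of $n$ equally weighted particles. At time $s$ it propagates each particle, weights the results by $g(y_s\mid\cdot)$, and draws a new population by multinomial resampling. If all weights vanish, it resamples uniformly.

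Let $\omega(u,v]$ be the product of the mean weights at times $u+1,\dots,v$. Pick a particle uniformly from the population at time $v$ and trace its ancestors back to time $u$. This gives a path $\hat x_{u:v}$, which we call the *anchor*. If $\mu$ is the empirical measure of the population at time $u$, then for every $\psi\ge0$ [17],
$$\mathbb E\big[\omega(u,v]\,\psi(\hat x_{u:v})\mid\mu\big]=\int\mu(dx_u)\prod_{s=u+1}^v f(dx_s\mid x_{s-1})\,g(y_s\mid x_s)\;\psi(x_{u:v}).\tag{1}$$
The identity remains true if some resampling step draws a single particle and copies it $n$ times.

A *simulation algorithm* starts from $x_0$, propagates states that it has already generated, evaluates their weights at the observed measurements, and outputs distributions supported on generated states. It is *black-box* if it has no other access to the model. It is *forward-only* if it completes all propagations to time $t$ before reading $y_{t+1}$. The BPF and the filter of [3], with any rule for its thresholds, are forward-only.

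### 2.3 Assumptions

For $1\le u\le s$, define
$$K_{u,s}=\frac{g(Y_u\mid X_u)\,p_{X_u}(Y_{u+1:s})}{p_x(Y_{u:s}\mid Y_{1:u-1})}.$$
This is the density of the smoothing distribution of $X_u$ relative to its predictive distribution, evaluated at $X_u$. We assume that there are constants $C_0\ge1$, $\eta>0$, $\rho\in(0,1]$ and $h\in\mathbb R$ such that the following hold for every initial state $x$.

**(A1) Entropy rate.** For all $n\ge1$ and $z>0$,
$$\mathbb P_x\big(|\log p_x(Y_{1:n})+nh|>z\big)\le C_0\exp\big(-\eta\min(z^2/n,\,z)\big).$$

**(A2) Forgetting.** There are distributions $q_n(y_{1:n})$, not depending on $x$, such that
$$\mathbb E_x\|\pi^x_n-q_n(Y_{1:n})\|\le C_0e^{-\eta n}\quad\text{for all }n\ge1.$$

**(A3) Bounded information.** $\mathbb E_x[K_{u,s}^\rho]\le C_0$ for all $1\le u\le s$.

For $\rho=1$, (A3) bounds the $\chi^2$-information between $X_u$ and $Y_{u:s}$ given the earlier measurements. Each assumption concerns measurements generated from the state $x$ itself. None requires that a wrong particle can return to the correct trajectory.

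## 3. REJECTION CONTROL WITH ROLLBACK

We apply rejection control to entire BPF runs. Choose an integer $M\ge\max(2,\log T)$ and a lower bound $\rho_0\in(0,\rho]$, and set
$$\ell=M^2,\quad\Delta=M^6,\quad m=M^8,\quad L=2\ell m,\quad N=\lceil M^{23/\rho_0}\rceil,\quad n_0=\lceil N^{4/\rho_0}\rceil.$$
We assume $L\le T$. The checkpoints are $t_k=\min(kL,T)$ for $0\le k\le k_*=\lceil T/L\rceil$. For $1\le k<k_*$, the *restart times* of block $k$ are
$$I_k=\{t_{k-1}+2\ell i:\ 0\le i<m\}.$$
Stage $k$ of the algorithm produces one run, called run $k$. It starts at a time $\sigma_k$ and ends at $t_k$, and its weight products are denoted by $\omega_k$. We store its populations and one anchor.

**Algorithm 1.**

*Stage 1.* Run a BPF with $n_0$ particles from $x_0$ to time $L$. Set $\sigma_1=0$ and $W_1=1$, and define the threshold
$$c=\omega_1(0,L]^{1/L}.$$

*Stage $k=2,\dots,k_*$.* Let $n'$ be the size of run $k-1$. Generate independent candidates as follows, until two have been accepted.

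1. Draw $\sigma$ uniformly from $I_{k-1}$. Draw a size $n=2^jn_0$, where $j\ge0$ has probability proportional to $2^{-j}(j+1)^{-2}$.
2. Choose a particle from the population of run $k-1$ at time $\sigma$. With probability $1/2$ take the anchor's particle, and otherwise choose uniformly. Set $r=2/(n'+1)$ if the chosen particle is the anchor's, and $r=2$ otherwise.
3. Run a BPF from $n$ copies of this particle up to time $t_k$. At time $\sigma+\ell$, resample only one particle and copy it $n$ times.
4. Call the candidate *successful* if
$$\omega(u,v]\ge c^{\,v-u}e^{-7\Delta}\quad\text{for all }\sigma\le u<v\le t_k.$$
Accept it with probability $a=1$ if it is successful, and with probability $a=e^{-M^2}$ otherwise.

Run $k$ is the first accepted candidate, with values $\sigma_k,r_k,a_k$. Let $P_k$ be the total number of candidates, and set
$$W_k=W_{k-1}\,\omega_{k-1}(\sigma_{k-1},\sigma_k]\,\frac{r_k}{a_k(P_k-1)}.$$

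*Likelihood estimate.* Return $\widehat Z=W_{k_*}\,\omega_{k_*}(\sigma_{k_*},T]$.

*Filter estimates.* For $s\le t_1$, let $\hat\mu_s$ be the weighted particle distribution of a separate $N$-particle BPF from $x_0$. For $s\in(t_{k-1},t_k]$ with $k\ge2$, proceed as follows.

1. Draw $\sigma$ uniformly from $I_{k-1}$.
2. Make $N$ independent $n_0$-particle BPF runs of $\ell$ steps from the anchor state $\hat x_\sigma$ of run $k-1$, and take one particle from each final population.
3. Continue a BPF from these $N$ particles up to $t_k$, and let $\hat\mu_s$ be its weighted particle distribution at time $s$.

The estimate $\hat\mu_s$ uses only $y_{1:s}$. The algorithm never inspects a state, and it does not need $h$, $\eta$, $C_0$ or $q_n$. The second accepted candidate plays the role of the additional particle in [3].

**Theorem 1.** *For every model and every measurement sequence, Algorithm 1 terminates almost surely and $\mathbb E[\widehat Z]=Z$.*

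*Suppose further that (A1)–(A3) hold and that the measurements are generated by the model. Then there is a constant $C$, depending only on $C_0,\eta,\rho,\rho_0$, with the following properties.*

*(i) With probability at least $1-C/M$, the total number of propagations is at most $M^CT^{1/\rho}$, and $|\log\widehat Z-\log Z|\le CT/M^4$.*

*(ii) For every $s\le T$ and every function $\varphi$ with values in $[0,1]$, which may depend on $Y_{1:s}$,*
$$\mathbb E\,|\hat\mu_s(\varphi)-\pi_s(\varphi)|\le C/M.$$

*Proof.* See Appendix A. ∎

For large $T$, the choice $M=\lceil\log T\rceil$ gives a vanishing error at every time step, at cost $T^{1/\rho}(\log T)^{O(1)}$. Stopping the algorithm when it exceeds the budget in (i) adds at most $C/M$ to the error in (ii).

The next result shows that the exponent cannot be improved, and that both rollback and (A1) are needed to attain it. We say that an algorithm *fails* on a model if $\mathbb E|\hat\mu_T(\varphi)-\pi_T(\varphi)|\ge1/3$ for some $\varphi$ as in (ii).

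**Theorem 2.** *For each $\rho\in(0,1]$ there are constants $C_0,\eta$ such that the following hold for every $T\ge2$.*

*(i) There is a model satisfying (A1)–(A3) on which every simulation algorithm using at most $T^{1/\rho}/10$ propagations fails.*

*(ii) On the same model, every forward-only simulation algorithm using at most $T^{1+1/\rho}/10$ propagations fails.*

*(iii) Every black-box simulation algorithm using at most $T^{1+1/\rho}/10$ propagations fails on some model satisfying (A2) and (A3).*

*The models depend on $T$. In (i) and (ii), the algorithm may know the model.*

*Proof.* See Appendix B. ∎

## 4. EXAMPLES

### 4.1 Linear Gaussian tracking models

Let $X_t=AX_{t-1}+\xi_t\in\mathbb R^d$ and $Y_t=BX_t+\zeta_t$, where the noises are independent centered Gaussians with positive definite covariances $\Sigma$ and $\Sigma'$. Suppose that $(A,B)$ is observable. The matrix $A$ may be unstable, and the constant velocity model with position measurements is included. Then (A1)–(A3) hold with $\rho=1$.

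We use the standard facts that the Kalman covariances do not depend on $x$ and converge exponentially fast, and that the influence of the initial mean decays exponentially [18].

* For (A1), $-\log p_x(Y_{1:n})$ equals a deterministic term, which is linear in $n$ up to a bounded error, plus half a $\chi^2$ variable with $n\dim Y$ degrees of freedom.
* For (A2), the filter depends on $x$ only through $Ax$. Observability gives an estimate of $Ax$ from $Y_{1:d}$ whose Gaussian error has a law independent of $x$. For $n\ge d$, let $q_n$ be the Kalman filter initialized with this estimate. It has the same covariance as $\pi_n^x$, bounded away from zero, and the means are exponentially close in expectation.
* For (A3), replacing $Y_{u:s}$ by $(Y_u,X_{u+1})$ can only increase the $\chi^2$-information. Hence $\mathbb E_xK_{u,s}\le\det\big(I+S_u(B^\top\Sigma'^{-1}B+A^\top\Sigma^{-1}A)\big)$, where the predictive covariance $S_u$ is bounded.

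The Kalman filter solves these models exactly. They are included to show that the assumptions allow transient and explosive states.

### 4.2 Exact measurements with a delay

Let the states be finite words over a countable alphabet. Each transition appends an independent letter $\xi_t$ with law $\theta$, and $Y_t$ is the word $X_t$ without its last letter. A particle with one wrong letter is lost permanently, and this becomes visible one step too late for a forward-only filter.

Suppose that $\mathbb E[\theta(\xi_1)^{-\rho}]\le D<\infty$. Then $\log p_x(Y_{1:n})=\sum_{i<n}\log\theta(\xi_i)$, so Bernstein's inequality gives (A1), with $h$ the entropy of $\theta$. The filter is the law of $Y_n$ extended by a fresh letter, which gives (A2). Finally, $K_{u,s}\le1/(\theta(\xi_{u-1})\theta(\xi_u))$, with the first factor omitted when $u=1$. This gives (A3). The constants $C_0$ and $\eta$ depend only on $\rho$ and $D$.

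## 5. DISCUSSION AND CONCLUSION

Under (A1)–(A3), allowing a filter to go back in time saves a factor of $T$ in the worst case, up to logarithmic factors, and no larger saving over $T^{1+1/\rho}$ is possible. The threshold detects when a run has gone wrong. The random size and restart time let the rejection loop find the effort that each block requires.

This is an asymptotic result for correctly specified models. The powers of $M$ are large, we have not optimized them, and we report no experiments. The estimator $\widehat Z$ can be used in particle marginal Metropolis–Hastings [19] without changing the target. However, Theorem 1 controls its log-error per time step, so it does not establish rapid mixing of that chain. Removing the logarithmic factors and relaxing the uniformity over initial states remain open.

## REFERENCES

[1] J. S. Liu, R. Chen and W. H. Wong, "Rejection control and sequential importance sampling," *J. Amer. Statist. Assoc.*, 1998.

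[2] G. W. Peters, Y. Fan and S. A. Sisson, "On sequential Monte Carlo, partial rejection control and approximate Bayesian computation," *Stat. Comput.*, 2012.

[3] J. Kudlicka, L. M. Murray, T. B. Schön and F. Lindsten, "Particle filter with rejection control and unbiased estimator of the marginal likelihood," *ICASSP*, 2020.

[4] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, 2004.

[5] C. Sherlock, A. Golightly and A. Lee, "Robust, partially alive particle Metropolis–Hastings via the Frankenfilter," arXiv:2601.23173.

[6] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, 2001.

[7] R. van Handel, "Uniform time average consistency of Monte Carlo particle filters," *Stochastic Process. Appl.*, 2009.

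[8] M. Caffarel, P. Del Moral and L. de Montella, "On the mathematical foundations of Diffusion Monte Carlo," arXiv:2402.04642.

[9] "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283.

[10] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587.

[11] N. Golowich et al., "Reject, resample, repeat: Understanding parallel reasoning in language model inference," arXiv:2603.07887.

[12] D. Rohatgi et al., "Taming imperfect process verifiers: A sampling perspective on backtracking," preprint, 2025.

[13] R. M. Fano, "A heuristic discussion of probabilistic decoding," *IEEE Trans. Inform. Theory*, 1963.

[14] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inform. Theory*, 1967.

[15] A. Doucet, M. Briers and S. Sénécal, "Efficient block sampling strategies for sequential Monte Carlo methods," *J. Comput. Graph. Statist.*, 2006.

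[16] M. Lin, R. Chen and J. S. Liu, "Lookahead strategies for sequential Monte Carlo," *Statist. Sci.*, 2013.

[17] P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.

[18] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*, Prentice-Hall, 1979.

[19] C. Andrieu, A. Doucet and R. Holenstein, "Particle Markov chain Monte Carlo methods," *J. R. Stat. Soc. B*, 2010.

[20] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, 1965.

## APPENDIX A. PROOF OF THEOREM 1

For fixed measurements, put $Q_u(x,dz)=f(dz\mid x)g(y_u\mid z)$ and $Q_{u,s}=Q_{u+1}\cdots Q_s$.

**Lemma 1.** *Fix the measurements. For $u\in[t_{k-1},t_k]$, let $\gamma^k_u$ be the empirical measure of the population of run $k$ at time $u$, multiplied by $W_k\,\omega_k(\sigma_k,u]$. Then $\mathbb E\gamma_u^k=\delta_{x_0}Q_{0,u}$.*

*Proof.* For $k=1$ this is (1). For $k\ge2$, condition on the earlier stages and let $p\ge e^{-M^2}$ be the acceptance probability of a candidate. The stage terminates almost surely. The first accepted candidate has density $a/p$ relative to the candidate law, and it is independent of $P_k$. As in [3],
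$$\mathbb E\frac1{P_k-1}=\sum_{i\ge2}p^2(1-p)^{i-2}=p.$$
The factor $1/(a_k(P_k-1))$ therefore cancels the effect of rejection. The factor $r$ is the importance ratio between the uniform choice of a particle and the choice in step 2. By (1), the conditional mean of $\gamma_u^k$ is
$$\frac1m\sum_{\sigma\in I_{k-1}}\gamma_\sigma^{k-1}Q_{\sigma,u}.$$
Induction completes the proof. ∎

From now on we assume (A1)–(A3). Constants $C$ depend only on $C_0,\eta,\rho,\rho_0$ and may change between occurrences. We may assume that $M$ exceeds any such constant, since otherwise the claims are trivial.

A probability is *negligible* if it is at most $Ce^{-M^2/C}$. Since $T\le e^M$, a union of $T^C$ events of negligible probability has negligible probability.

For an initial distribution $\nu$ and a record with $p_\nu(y_{1:r})>0$, define the *difficulty*
$$\kappa(\nu,y_{1:r})=\sum_{1\le u\le s\le r}\mathbb E_\nu\big[K_{u,s}^\rho\mid Y_{1:s}=y_{1:s}\big],$$
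where $K_{u,s}$ is formed using $p_\nu$. We write $\kappa(x,\cdot)$ when $\nu=\delta_x$. By (A3),
$$\mathbb E_x\,\kappa(x,Y_{1:r})\le C_0r^2.\tag{2}$$

**Lemma 2.** *Fix $y_{1:r}$ and run a BPF from $n$ independent draws from $\nu$. Let $\mu_r$ be its weighted particle distribution at time $r$. Let $0\le\varphi\le1$ and $0<\delta\le1/2$. With probability at least $1-C\kappa(\nu,y_{1:r})/(\delta^2n^\rho)$,*
$$\max_{s\le r}\left|\frac{\omega(0,s]}{p_\nu(y_{1:s})}-1\right|\le\delta\qquad\text{and}\qquad|\mu_r(\varphi)-\pi_r^\nu(\varphi)|\le2\delta.$$

*Proof.* Put $\mu_0=\nu$, $Z_u=p_\nu(y_{1:u})$, $\Gamma_u=\omega(0,u]\mu_u$ and $R_u=\Gamma_u(1)/Z_u$. Fix $s$ and consider the martingale
$$A_u=\Gamma_uQ_{u,s}\varphi/Z_s,\qquad 0\le u\le s.$$
Given $\Gamma_0,\dots,\Gamma_{u-1}$, the variable $A_u$ is $R_{u-1}$ times an average of $n$ independent terms. Each term lies between $0$ and $K_{u,s}(z)$, where $z\sim\mu_{u-1}f$ and $K_{u,s}(z)$ is the ratio with $z$ in place of $X_u$.

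The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum D_i|^p\le2\sum\mathbb E|D_i|^p$ for martingale differences $D_i$ and $1\le p\le2$. On $\{R_{u-1}\le2\}$, it bounds the conditional mean of $|A_u-A_{u-1}|^{1+\rho}$ by
$$Cn^{-\rho}\,\Gamma_{u-1}f\big(K_{u,s}^{1+\rho}\big)/Z_{u-1}.$$
By unbiasedness of $\Gamma_{u-1}$, this has expectation $Cn^{-\rho}\mathbb E_\nu[K_{u,s}^\rho\mid y_{1:s}]$. Let $\tau$ be the first time at which $R_\tau>2$. A second application of the inequality gives
$$\mathbb E|A_{s\wedge\tau}-A_0|^{1+\rho}\le Cn^{-\rho}\sum_{u\le s}\mathbb E_\nu[K_{u,s}^\rho\mid y_{1:s}].\tag{3}$$

Take $\varphi=1$. If $s$ is the first time at which $|R_s-1|>\delta$, then $A_{s\wedge\tau}-A_0=R_s-1$. Markov's inequality and summation over $s$ prove the first claim.

When the first claim holds, $\tau>r$. Applying (3) with $s=r$ and the given $\varphi$ shows that $|R_r\mu_r(\varphi)-\pi_r^\nu(\varphi)|\le\delta$ outside an event of the stated probability. The second claim follows. ∎

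Call $(x,y_{1:r})$ *typical* if $|\log p_x(y_{1:s})+sh|\le\Delta$ for all $s\le r$. For $r\le2L$ we have $\Delta^2/r\ge M^2/4$. Hence, by (A1), the pair $(x,Y_{1:r})$ fails to be typical with negligible $\mathbb P_x$-probability.

Call $(x,y_{1:\ell})$ *good* if it is typical and
$$\kappa(x,y_{1:\ell})\le M^6,\qquad\|\pi_\ell^x-q_\ell(y_{1:\ell})\|\le e^{-\eta\ell/2}.$$
By (A2), (2) and Markov's inequality,
$$\sup_x\mathbb P_x\big((x,Y_{1:\ell})\text{ is not good}\big)\le C/M^2.\tag{4}$$

An anchor for block $k<k_*$ is *sound* if $(\hat x_\sigma,Y_{\sigma+1:\sigma+\ell})$ is good for all but at most $m/M$ of the times $\sigma\in I_k$. For the analysis, we give each stage $k\ge2$ an infinite sequence of candidates, each with its own anchor.

The next lemma is the central step. It shows that passing the threshold certifies the anchor, whatever happened in earlier blocks.

**Lemma 3.** *Let $k<k_*$ and $t=t_{k-1}$. Consider run 1 if $k=1$, and the candidate with any fixed index if $k\ge2$. The probability that*
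$$p_{X_t}(Y_{t+1:t+L})\le e^{-hL+\Delta},\qquad\omega(t,t+L]\ge e^{-hL-9\Delta},\qquad\text{and its anchor is not sound}$$
*is at most $e^{10\Delta-M^7}$.*

*Proof.* Let $G$ be the set of pairs $(x_{0:L},y_{1:L})$ for which the path is not sound, after shifting the block to start at time zero. The $m$ windows in the definition are disjoint. The Markov property and (4) therefore give, for every $x$,
$$\mathbb P_x(G)\le\binom m{M^7}\left(\frac C{M^2}\right)^{M^7}\le\left(\frac{eC}M\right)^{M^7}\le e^{-M^7}.$$

Let $\mu$ be the empirical measure of the run's population at time $t$. It depends only on $Y_{1:t}$ and on the algorithm's randomness. Thus, given $\mu$ and $X_t$, the block of measurements has density $p_{X_t}$.

Let $E$ be the first event in the statement. Apply (1), integrate over the measurements, and bound their density on $E$:
$$\begin{aligned}
\mathbb E\big[\omega(t,t+L]\,1_G1_E\mid\mu,X_t\big]
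&\le e^{-hL+\Delta}\int dy_{1:L}\int\mu(dz_0)\prod_{i=1}^Lf(dz_i\mid z_{i-1})g(y_i\mid z_i)\,1_G(z,y)\\
&=e^{-hL+\Delta}\int\mu(dx)\,\mathbb P_x(G).
\end{aligned}$$
Markov's inequality finishes the proof. ∎

We will use the following consequence of (A2). Consider the conditional law of $X_s$ given a state at a time no later than $s-\ell$ and the subsequent measurements up to $s$. It is a conditional expectation of $\pi_\ell^{X_{s-\ell}}(Y_{s-\ell+1:s})$. By convexity,
$$\text{its mean distance from }q_\ell(Y_{s-\ell+1:s})\text{ is at most }C_0e^{-\eta\ell}.\tag{5}$$

The next lemma concerns only the true states and the measurements.

**Lemma 4.** *There are a constant $\beta\in(0,1/2]$ and functions $\kappa_2,\dots,\kappa_{k_*}$ of $(X,Y)$ such that the following hold with probability at least $1-C/M$. First, $\sum_k\kappa_k\le TLM$. Second, for every $k\ge2$ and at least $5/8$ of the times $\sigma\in I_{k-1}$, the set*
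$$S_\sigma=\big\{z:\ (z,Y_{\sigma+\ell+1:t_k})\text{ is typical and }\kappa(z,Y_{\sigma+\ell+1:t_k})\le64\kappa_k\big\}$$
*has mass at least $4\beta$ under $q_\ell(Y_{\sigma+1:\sigma+\ell})$.*

*Proof.* Fix $k$ and $\sigma\in I_{k-1}$, and put $v=\sigma+\ell$. Let $\pi$, $\lambda$ and $\lambda'$ be the laws of $X_v$ given $X_\sigma$ and the subsequent measurements up to times $v$, $v+\ell$ and $t_k$, respectively.

*The set is large under $\lambda'$.* Define
$$\kappa_{k,\sigma}=\int\lambda'(dz)\,\kappa(z,Y_{v+1:t_k}),\qquad\kappa_k=\frac1m\sum_{\sigma\in I_{k-1}}\kappa_{k,\sigma}.$$
Given $X_v$, the later measurements have law $\mathbb P_{X_v}$. Thus (2) gives $\mathbb E\kappa_k\le4C_0L^2$, and $\sum_k\kappa_k\le TLM$ with probability at least $1-C/M$.

For the same reason, outside an event of negligible probability, $\lambda'$ gives mass at least $7/8$ to the states $z$ for which $(z,Y_{v+1:t_k})$ is typical. At least $7/8$ of the restart times satisfy $\kappa_{k,\sigma}\le8\kappa_k$. For these times, Markov's inequality gives $\lambda'(S_\sigma)\ge3/4$.

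*Comparison of $\lambda'$ with $\lambda$.* Condition on $X_\sigma$ and $Y_{\sigma+1:v+\ell}$. The conditional mean of $\|\lambda'-\lambda\|$ is the distance between the joint law of $(X_v,Y_{v+\ell+1:t_k})$ and the product of its marginals. This also equals the mean distance between the predictions of $Y_{v+\ell+1:t_k}$ made with and without $X_v$. Both predictions are obtained by applying the same Markov kernel to a filter at time $v+\ell$. Hence (5) gives
$$\mathbb E\|\lambda'-\lambda\|\le2C_0e^{-\eta\ell}.$$
Outside an event of negligible probability, we therefore have $\|\lambda'-\lambda\|\le1/8$ for all $k$ and $\sigma$.

*Comparison of $\lambda$ with $\pi$.* For the model started from $X_\sigma$, the density $d\lambda/d\pi$ at $x$ equals $\int f(dz\mid x)K_{\ell+1,2\ell}(z)$. Jensen's inequality and (A3) imply
$$\mathbb E\big[\lambda(d\lambda/d\pi>b)\mid X_\sigma\big]\le C_0b^{-\rho}.$$
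Take $b=(128C_0)^{1/\rho}$. Call $\sigma$ *regular* if
$$\lambda(d\lambda/d\pi>b)\le1/8\quad\text{and}\quad\|\pi-q_\ell(Y_{\sigma+1:v})\|\le e^{-\eta\ell/2}.$$
Regularity depends only on $X_\sigma$ and $Y_{\sigma+1:\sigma+2\ell}$. Given the states and measurements up to time $\sigma$, it fails with probability at most $1/16+C_0e^{-\eta\ell/2}\le1/8$. By the Azuma–Hoeffding inequality, at least $3/4$ of the times in $I_{k-1}$ are regular, except with probability $e^{-m/32}$.

Outside these exceptional events, at least $5/8$ of the restart times are regular and satisfy $\lambda(S_\sigma)\ge5/8$. For such a time,
$$\pi(S_\sigma)\ge b^{-1}\lambda\big(S_\sigma\cap\{d\lambda/d\pi\le b\}\big)\ge\frac1{2b}.$$
The mass under $q_\ell$ is then at least $1/(3b)$, so we may take $\beta=1/(12b)$. ∎

Let $\Omega_0$ be the event on which all of the following hold:

* the conclusions of Lemma 4;
* $(X_{t_{k-1}},Y_{t_{k-1}+1:t_k})$ is typical for every $k$;
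* $\omega_1(0,s]/p_{x_0}(Y_{1:s})\in[1/2,3/2]$ for all $s\le L$.

By Lemma 2 and (2), the last condition fails with probability at most $CL^2/n_0^\rho\le C/M$. Thus $\mathbb P(\Omega_0)\ge1-C/M$. The event is determined by $(X,Y)$ and stage 1, and on it
$$|\log c+h|\le(\Delta+1)/L.\tag{6}$$

**Lemma 5.** *Condition on $(X,Y)$ and on the stages before $k\ge2$. If $\Omega_0$ holds and the anchor of run $k-1$ is sound, then a candidate at stage $k$ is successful with probability at least*
$$\frac{n_0}{CM^2\big(n_0+\kappa_k^{1/\rho}\big)}.$$

*Proof.* At least half of the times $\sigma\in I_{k-1}$ have a good anchor pair and satisfy the conclusion of Lemma 4. With probability at least $1/4$, the candidate chooses such a time and starts from $\hat x_\sigma$.

Let $j$ be the smallest nonnegative integer with $(2^jn_0)^\rho\ge C_1\kappa_k$, where $C_1$ is a large constant. Since $\kappa_k\le T^3$, we have $j\le CM$. The candidate therefore chooses this $j$ with probability at least $n_0/(CM^2(n_0+\kappa_k^{1/\rho}))$. It remains to show that it then succeeds with probability bounded below.

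Goodness gives $\pi_\ell^{\hat x_\sigma}(S_\sigma)\ge3\beta$ and difficulty at most $M^6$. Apply Lemma 2 to the first $\ell$ steps, with $\delta=\beta$ and $\varphi=1_{S_\sigma}$. With probability at least $1/2$, all likelihood ratios in that lemma lie in $[1/2,3/2]$ and the weighted particles give $S_\sigma$ mass at least $\beta$. The single particle retained at time $\sigma+\ell$ then belongs to $S_\sigma$ with probability at least $\beta$.

From a state in $S_\sigma$, the remaining record has difficulty at most $64\kappa_k$. For $C_1$ large enough, Lemma 2 shows that the likelihood ratios of this second part also stay in $[1/2,3/2]$, with probability at least $1/2$.

Both parts are typical from their respective starting states. Within either part,
$$\log\omega(u,v]\ge-h(v-u)-2\Delta-\log3.$$
An arbitrary interval meets at most two parts and has length at most $2L$. By (6),
$$\log\omega(u,v]\ge(v-u)\log c-6\Delta-2-2\log3\ge(v-u)\log c-7\Delta,$$
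so the candidate is successful. ∎

**Proof of Theorem 1.** Termination and unbiasedness follow from Lemma 1 with $u=T$.

*All anchors are sound.* Put $B=\lfloor e^{M^2/2}\rfloor$. On $\Omega_0$, run 1 and every successful candidate for a block $k<k_*$ satisfy the first two conditions of Lemma 3, by (6). Thus each of the following has negligible probability.

1. $\Omega_0$ holds, and either run 1, or a successful candidate among the first $B$ of some stage $k<k_*$, has an unsound anchor. The probability is at most $TBe^{10\Delta-M^7}$.
2. An unsuccessful candidate among the first $B$ of some stage is accepted. The probability is at most $TBe^{-M^2}$.
3. $\Omega_0$ holds and, for some $k$, run $k-1$ has a sound anchor but $P_k>B$. By Lemma 5 and Markov's inequality, the probability is at most $T^C/B$.

Let $\Omega$ be $\Omega_0$ with these events removed. Then $\mathbb P(\Omega)\ge1-C/M$. By induction on $k$, on $\Omega$ every run $k\ge2$ is successful, every $P_k$ is at most $B$, and every anchor with $k<k_*$ is sound.

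*Cost.* A candidate has mean size at most $2n_0$ and length at most $2L$. Under the conditions of Lemma 5, Wald's identity bounds the conditional mean number of propagations in stage $k$ by
$$CLM^2\big(n_0+\kappa_k^{1/\rho}\big).$$
On $\Omega_0$, since $\rho\le1$,
$$\sum_k\kappa_k^{1/\rho}\le\Big(\sum_k\kappa_k\Big)^{1/\rho}\le(TLM)^{1/\rho}.$$
The expected total cost of the stages, restricted to $\Omega$, is therefore at most $M^CT^{1/\rho}$. The filter estimates add at most $M^CT$ propagations. Markov's inequality, with one more factor of $M$, proves the cost bound in (i).

*Likelihood.* Work on $\Omega$, with the cost bound in force. Every run then has size at most $T^C$, so $r_k\ge T^{-C}$. Also $a_k=1$ and $P_k\le B$.

The weight products in $\widehat Z$ cover consecutive intervals that partition $(0,T]$. Each satisfies the inequality in step 4 of the algorithm; for run 1 this follows from the definition of $\Omega_0$ and (6). Since $k_*\le2T/L$,
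$$\log\widehat Z\ge T\log c-k_*(7\Delta+C\log T+\log B)\ge-hT-C\Delta T/L.$$
By (A1), $\log Z\le-hT+\Delta T/L$ except with negligible probability. By unbiasedness, $\widehat Z\le MZ$ with probability at least $1-1/M$. As $\Delta/L=1/(2M^4)$ and $T\ge L$, this completes (i).

*Filtering.* Let $s\in(t_{k-1},t_k]$ with $k\ge2$. Let $\sigma$ be the restart time drawn for the filter estimates, and put $v=\sigma+\ell$. On $\Omega$, the anchor pair at $\sigma$ is good with conditional probability at least $1-1/M$.

Suppose it is good, and condition on $(X,Y)$, on all stages and on $\sigma$. The $N$ particles produced at time $v$ are independent and identically distributed. Apply Lemma 2 to indicator functions, with $\delta=(M^6/n_0^\rho)^{1/3}$. It shows that their common law is within
$$C(M^6/n_0^\rho)^{1/3}+e^{-\eta\ell/2}+\|q_\ell(Y_{\sigma+1:v})-\pi_v\|$$
of $\pi_v$. We have $n_0^\rho\ge N^4$ and $N\ge M^{23}$. Together with (5), this shows that $N$ times the displayed quantity has expectation at most $C/M$.

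We can therefore couple the particles with $N$ independent draws from $\pi_v$ so that the two populations agree with probability at least $1-C/M$. Given the measurements and $\sigma$, the law of these ideal draws does not depend on the anchor.

For the BPF started from the ideal draws, the ratios defining $\kappa(\pi_v,Y_{v+1:s})$ are ratios $K$ of the original model started from $x_0$. By (A3), this difficulty has mean at most $4C_0L^2$. Lemma 2 with $\delta=1/M$ bounds the mean filtering error by
$$\frac2M+\frac{CL^2M^2}{N^\rho}\le\frac CM.$$
For $s\le t_1$, the same bound applies directly with $v=0$. This proves (ii). ∎

## APPENDIX B. PROOF OF THEOREM 2

Put $J=\lceil T^{1/\rho-1}\rceil$. Then
$$TJ\ge T^{1/\rho},\qquad J(TJ)^{\rho-1}\le2.\tag{7}$$
Let $Q$ denote the algorithm's budget of propagations.

**Parts (i) and (ii).** Use the model of Section 4.2, started from the empty word, with
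$$\theta(0)=1-\frac1T,\qquad\theta(j)=\frac1{TJ}\quad(1\le j\le J).$$
By (7), $\mathbb E[\theta(\xi_1)^{-\rho}]\le3$. Thus (A1)–(A3) hold with constants depending only on $\rho$.

Let $\varphi$ be the indicator of the words that extend $Y_T$, so that $\pi_T(\varphi)=1$. With probability at least $1/2$, some $\xi_t$ with $t\le T-1$ is nonzero. Let $\tau$ be the first such time. Unless some propagation to time $\tau$ appends the letter $\xi_\tau$, we have $\hat\mu_T(\varphi)=0$.

Given all the true letters, each propagation appends $\xi_\tau$ with probability $1/(TJ)$. Any algorithm therefore finds this letter with probability at most $Q/(TJ)$, which is at most $1/10$ in part (i).

For a forward-only algorithm, let $Q_t$ be the number of propagations to time $t$. These propagations are independent of $\xi_t$. The probability that $\xi_t$ is nonzero and is appended by one of them is thus at most $\mathbb E[Q_t]/(T^2J)$. Summing over $t$ gives $Q/(T^2J)$, which is at most $1/10$ in part (ii).

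In both cases the error equals one with probability at least $2/5$.

**Part (iii).** A state is a pair $(s,e)$, where $s$ is a clock and $e$ is either $0$ or a *key* in $\{1,\dots,\min(s,T)\}\times\{1,\dots,J\}$. The initial state is $(0,0)$. For $s\le T$, the state $(s-1,0)$ moves to $(s,(s,j))$ with probability $1/(TJ)$ for each $j$. In all other cases only the clock advances.

Put $\Lambda=100T^2J$. For each $s$, fix an injection $\chi_s$ from the keys into $\{1,\dots,\Lambda\}$. A measurement consists of the clock and a label. The label is uniform on $\{1,\dots,\Lambda\}$ if $e=0$, and equals $\chi_s(e)$ otherwise.

To verify (A2), read the initial clock $s$ from the measurements. If all $n$ labels match a key $e$ available at time $s$, let $q_n$ be the point mass at $(s+n,e)$. Otherwise let $q_n=\pi_n^{(s,0)}$. This is exact when the initial state has a key. From $(s,0)$, injectivity shows that a false match requires $n$ uniform labels to match one of the keys. This has probability at most $TJ\Lambda^{-n}\le2^{-n}$.

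To verify (A3), note that $K_{u,s}$ is at most the reciprocal of the predictive probability of $X_u$. The predictive distribution is supported on the state without a key, at most one state with an older key, and at most $J$ states with new keys. Each of the last has probability at most $1/(TJ)$. By (7),
$$\mathbb E_xK_{u,s}^\rho\le2+J(TJ)^{\rho-1}\le4.$$

Now choose the injections independently and uniformly. Averaged over this choice, the labels are independent, uniform, and independent of the true states. Except with probability $T\cdot TJ/\Lambda=1/100$, no label emitted without a key up to time $T$ lies in the range of the corresponding injection.

Compare the algorithm with a fictitious execution that uses the same measurements and randomness. In that execution, states with a key always receive weight $0$, and states without one receive weight $1/\Lambda$. Outside the exceptional event, the two executions agree until the true key is generated.

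The fictitious execution is independent of the true key, and it generates at most $Q/T$ distinct keys in expectation. Each key is the true one with probability at most $1/(TJ)$. Hence the fictitious execution generates the true key with probability at most $Q/(T^2J)\le1/10$.

A key has appeared by time $T$ with probability at least $1/2$. Thus, with probability at least $0.39$, there is a true key and the algorithm never generates it.

Let $\varphi$ be the indicator of the state whose key matches the last label, with $\varphi=0$ if there is no such state. On the event just described, $\hat\mu_T(\varphi)=0$. The only other state consistent with the measurements is the one without a key, and its posterior odds against the true state are at most $TJ/\Lambda$. Hence $\pi_T(\varphi)\ge0.99$.

The mean error, averaged over the injections, is at least $0.39\times0.99>1/3$. The algorithm therefore fails for some fixed choice of injections. ∎
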